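# The Limits of Nominal Solutions in Ambiguous Probability Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Hong and So showed that a decision minimizing a failure probability under a nominal distribution also minimizes the worst-case failure probability over each of their likelihood ratio (LR) ambiguity sets. We determine how much of this result survives when decisions are judged by worst-case regret. To each such set we attach a constant $\Gamma\in[1,2]$, defined by a three-variable problem. We show that every nominal minimizer has regret at most $\Gamma$ times the minimum, for every feasible region and loss function. Guaranteeing any fixed smaller factor requires exponentially many calls to a solver for the pure problem. It is also NP-hard, on a class of implicitly described instances whose pure problems can be solved in polynomial time under every distribution. The constant is $2$ for bounded bands. For radii at most one, it is $3/2$ for the modified $\chi^2$-distance and $4/3$ for the Variation distance. For the Kullback-Leibler divergence and several others it is at most $\sqrt2$, and it tends to $\sqrt2$ as the radius vanishes.

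## 1 Introduction

A decision maker who is concerned about failure often chooses the decision that makes failure least likely. Given a feasible region $X$, a loss function $H$ and a random vector $\xi$ with nominal distribution $P_0$, she solves the pure probability minimization problem (PM)

$$\underset{x\in X}{\text{minimize}}\ \ P_0(A(x)),\qquad A(x)=\{H(x,\xi)>0\}.\tag{1}$$

The true distribution $P$ may differ from $P_0$. Hu et al. (2013) described the difference through the likelihood ratio (LR) $L=dP/dP_0$ and considered the ambiguity set

$$\mathbb L=\left\{L:\ a\le L\le b,\ \ \mathrm E_{P_0}[L]=1,\ \ \mathrm E_{P_0}[\phi_i(L)]\le\eta_i,\ i=1,\dots,m\right\}.\tag{2}$$

Let $\mathbb P$ be the corresponding set of distributions. Their Theorem 3 states that every solution of Problem (1) minimizes $\sup_{P\in\mathbb P}P(A(x))$. They concluded that LR ambiguity adds essentially no complexity to probabilistic programs, and that a user of these programs has little to fear from it. Hu et al. (2018) obtained a related result for classification with the 0-1 loss.

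This guarantee compares worst cases. A decision maker may also ask how much better she could have done had she known $P$. This is the regret criterion of Savage (1951), which leads to the problem

$$\underset{x\in X}{\text{minimize}}\ \ \operatorname{Reg}(x):=\sup_{P\in\mathbb P}\Big\{P(A(x))-\inf_{x'\in X}P(A(x'))\Big\}.\tag{3}$$

We call Problem (3) the regret PM. We ask how well a nominal solution performs in it, and whether an algorithm that uses the ambiguity set can do better.

Distributionally robust regret has been studied by Agarwal and Zhang (2022), who proved statistical guarantees for families of LRs, and by Bitar (2024) and Fiechtner and Blanchet (2025), who used Wasserstein sets. The results closest to our question come from robust combinatorial optimization. Kasperski and Zieliński (2006) showed that the midpoint solution approximates minimax regret within a factor of 2 under interval costs. Conde (2012) extended this factor to uncertainty sets with a center of symmetry. On the negative side, Chassein and Goerigk (2017) proved that exact regret minimization is NP-hard for ellipsoids. Their reduction uses the fact that, for a Euclidean ball, the regret between solutions of equal nominal cost is the square root of their Hamming distance. The preprint arXiv:2612.24935 gives inapproximability results for interval costs, including a factor of about $1.028$ for linear programs under the unique games conjecture. Buchheim (2020) proved oracle lower bounds for worst-case objectives. These results do not settle our question. An LR set need not be symmetric about $P_0$, and for the common divergences the factor 2 turns out to be too large.

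We find the exact threshold for every set (2). It is a constant $\Gamma$ that depends only on $a$, $b$, the $\phi_i$ and the $\eta_i$. A nominal solution achieves the factor $\Gamma$ (Theorem 1). Any fixed smaller factor requires exponentially many pure PMs, even if their distributions are chosen freely and adaptively (Theorem 2). Achieving such a factor is also NP-hard on a class where all pure PMs are easy (Theorem 3). Table 1 evaluates the constant.

Table 1: The Threshold $\Gamma$ for Some Ambiguity Sets

| Ambiguity set | $\Gamma$ |
|---|---|
| Any set (2) with $b<\infty$ | $2$ |
| Modified $\chi^2$-distance | $\le3/2$, with equality for $\eta\le1$ |
| Kullback-Leibler, Burg, J, $\chi^2$, Hellinger, Cressie-Read with $\theta\le3/2$ | $\le\sqrt2$, with limit $\sqrt2$ as $\eta\to0$ |
| Variation distance | $\le4/3$, with equality for $\eta\le1$ |
| Only the bound $L\ge a$ | $1$ |

The upper bound needs no structure in $X$ or $H$. The lower bounds use finitely many scenarios, a bilinear loss and a polytope $X$. The polytope is given implicitly, so better factors may exist for particular classes of PMs. We allow randomized algorithms in Theorem 2, but regret is always evaluated at the single decision returned.

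Section 2 defines $\Gamma$ and proves that it is the threshold. Section 3 derives Table 1, and Section 4 concludes. Two longer proofs are deferred to the Appendix.

## 2 Regret in Ambiguous Probability Minimization

We assume that $0\le a<1<b\le\infty$, $m\ge0$ and $\eta_i>0$. Each $\phi_i$ is convex and lower semicontinuous on $[0,\infty)$, is finite on $(0,\infty)$, and satisfies $\phi_i(1)=0$. These data are fixed, while $P_0$, $X$ and $H$ form the instance. The events $A(x)$ are measurable, and $\mathrm E$ denotes expectation under $P_0$.

### 2.1 Worst-Case Probability Difference

Let $\mathcal T=\{(u,v):u,v\ge0,\ u+v\le1\}$. Suppose that under $P_0$ a random variable $Z$ takes the values $1,-1,0$ with probabilities $u$, $v$ and $w=1-u-v$. Define

$$r(u,v)=\sup_{L\in\mathbb L}\mathrm E[LZ],\qquad h(t)=r(t,t).\tag{4}$$

By Jensen's inequality, replacing $L$ by $\mathrm E[L\mid Z]$ preserves feasibility, and it leaves the objective unchanged. Problem (4) is therefore a convex program in the three values $L_1,L_0,L_{-1}$. Its value depends only on $(u,v)$, so we may realize $Z$ on $[0,1]$ with Lebesgue measure whenever convenient. Interchanging suprema in (3) gives

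$$\operatorname{Reg}(x)=\sup_{x'\in X}\ r\big(P_0(A(x)\setminus A(x')),\ P_0(A(x')\setminus A(x))\big).\tag{5}$$

**Lemma 1.** *The following hold on $\mathcal T$.*

*(i) If $u\le u'$ and $u-v\le u'-v'$, then $r(u,v)\le r(u',v')$.*

*(ii) The function $r$ is concave and subadditive.*

*(iii) The function $h$ is positive and nondecreasing on $(0,1/2]$.*

*Proof.* (i) If $v\ge v'$, the two variables can be realized with $Z\le Z'$, and the claim follows from $L\ge0$. Otherwise let $s=v'-v$, so that $u+s\le u'$. Take any feasible $L$ that is a function of $Z$. Change $Z$ to $1$ and to $-1$ on two disjoint subsets of $\{Z=0\}$, each of mass $s$. This does not change $\mathrm E[LZ]$. Hence $r(u,v)\le r(u+s,v')\le r(u',v')$.

(ii) Given two feasible pairs $(L,Z)$, rescale them to adjacent intervals of lengths $\mu$ and $1-\mu$. The resulting LR is feasible, which proves concavity. Subadditivity follows by writing $Z$ as a sum of two variables with disjoint supports.

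(iii) When $u=v$, the LR $1+\epsilon Z$ is feasible for small $\epsilon>0$. Monotonicity follows from (i). □

Call $(t,u,v)$ *admissible* if $0<t\le u\le v$ and $u+v+2t\le1$. We define

$$\Gamma=\sup_{(t,u,v)\text{ admissible}}\ \frac{r(u+t,v+t)}{\max\{h(t),\,r(u,v)\}}.\tag{6}$$

**Proposition 1.** *We have $1\le\Gamma\le2$, and $\Gamma=1$ if and only if $h$ is constant on $(0,1/2]$. Moreover, whenever $t\ge0$, $0\le u\le v$ and $u+v+2t\le1$,*

$$r(u+t,v+t)\le\Gamma\max\{h(t),r(u,v)\}.\tag{7}$$

*Proof.* Subadditivity gives $\Gamma\le2$. The triples $(t,t,t)$ give $\Gamma\ge h(2t)/h(t)\ge1$ for $0<t\le1/4$. Thus $\Gamma=1$ forces the monotone function $h$ to be constant. Conversely, if $h$ is constant, then $r(u+t,v+t)\le h(u+t)=h(t)$ for all admissible triples.

Inequality (7) is immediate if $t=0$ or $t\le u$. If $u<t$, put $s=(u+t)/2$. Then $r(u+t,v+t)\le h(2s)\le\Gamma h(s)\le\Gamma h(t)$. □

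### 2.2 Regret of the Nominal Solution

**Theorem 1.** *Suppose that $x_0$ solves Problem (1). Then $\operatorname{Reg}(x_0)\le\Gamma\,\operatorname{Reg}(x)$ for every $x\in X$.*

*Proof.* Fix $x,x'\in X$. Let $(u_0,v_0)$, $(u_1,v_1)$ and $(u_2,v_2)$ be the arguments of $r$ in (5) for the ordered pairs $(x_0,x')$, $(x_0,x)$ and $(x,x')$. The optimality of $x_0$ gives

$$u_0\le v_0,\qquad u_1\le v_1,\qquad u_0-v_0\le u_2-v_2.$$

Also $u_0\le u_1+u_2$, because $A(x_0)\setminus A(x')\subset(A(x_0)\setminus A(x))\cup(A(x)\setminus A(x'))$.

Put $t=(u_0-u_2)^+$, $u=u_0-t$ and $v=v_0-t$. Then $0\le u\le v$, $u\le u_2$ and $t\le u_1\le v_1$. Lemma 1(i) and (5) give

$$r(u,v)\le r(u_2,v_2)\le\operatorname{Reg}(x),\qquad h(t)\le r(v_1,u_1)\le\operatorname{Reg}(x).$$

By (7), $r(u_0,v_0)\le\Gamma\operatorname{Reg}(x)$. Taking the supremum over $x'$ finishes the proof. □

Passing from $x_0$ to $x'$ through $x$ is the idea behind the factor 2 of Kasperski and Zieliński (2006) and Conde (2012). Here Lemma 1(i) takes the place of their symmetry, and (7) sharpens the triangle inequality.

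The probability functional is essential. Consider expected losses, a Kullback-Leibler (KL) ball of any fixed radius, and an event $A$ with $P_0(A)=u$. Let one decision have loss $\mathbb 1_A$ and another have constant loss $2u$. The first is nominally optimal, and the second has regret at most $2u$. For every $M>2$, a feasible LR can equal $M$ on $A$ once $u$ is small. The first decision then has regret at least $(M-2)u$, so no finite factor holds.

### 2.3 Lower Bounds

Fix $\gamma$ with $1\le\gamma<\Gamma$. We first choose a rational triple in the interior of the admissible region at which the ratio in (6) exceeds $\gamma$. To find one, start from an admissible triple with ratio above $\gamma$ and move slightly toward an interior triple. By concavity, the numerator decreases by an arbitrarily small amount at most. The denominator is continuous, because $(t,t)$ and $(u,v)$ lie in the interior of $\mathcal T$. At interior triples the whole ratio is continuous, so we can round to rationals.

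By continuity again, there is $\delta\in\{2^{-3},2^{-4},\dots\}$ such that

$$\overline R:=r(u+t,v+t)>\gamma\underline R,\qquad \underline R:=\max\{h(t+4\delta t),\ r(u+4\delta t,v+4\delta t)\}.\tag{8}$$

The numbers $t,u,v,\delta$ depend only on $\gamma$ and the ambiguity set.

Let $n$ be a multiple of $1/\delta$. We use $2n+3$ scenarios. The scenarios $(i,1)$ and $(i,-1)$, $i=1,\dots,n$, have nominal mass $2t/n$ each. Three more scenarios $\omega_0,\omega_1,\omega_2$ have masses $u-t$, $v-t$ and $1-u-v-2t$. For $y\in\{-1,1\}^n$ and $e\in\{0,1\}$, define

$$S(y,e)=\{(i,y_i):i=1,\dots,n\}\cup\{\omega_e\}.$$

Let $Y$ consist of the sign vectors within Hamming distance $\delta n$ of $\mathbf 1$ or of $-\mathbf 1$. For $C\subset\{-1,1\}^n$, let

$$X(C)=\operatorname{conv}\{\mathbb 1_{S(y,e)}:\ y\in Y\cup C,\ e\in\{0,1\}\},\qquad H(x,\xi)=\xi^{\mathsf T}x,$$

where $\xi$ is the unit vector of the realized scenario. Thus $A(x)$ is the support of $x$. It contains every $S(y,e)$ that has positive weight in a representation of $x$. In particular, under any distribution the minimum failure probability is attained at a vertex.

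Call $C$ *balanced* if each $y\in C$ is within distance $(1/2+\delta)n$ of every element of $C\cup\{\mathbf 1,-\mathbf 1\}$.

**Lemma 2.** *Consider the regret PM on $X(C)$.*

*(i) If $A(x)\supset S(y,e)$ for some $y\in Y$ and $e\in\{0,1\}$, then $\operatorname{Reg}(x)\ge\overline R$.*

*(ii) If $C$ is balanced and $y\in C$, then $\operatorname{Reg}(\mathbb 1_{S(y,0)})\le\underline R$.*

*Proof.* (i) Since $-y\in Y$, we can compare $S(y,e)$ with $S(-y,1-e)$. The two set differences have masses $(u+t,v+t)$ or $(v+t,u+t)$. By Lemma 1(i), $r$ is at least $\overline R$ in both cases. Enlarging the failure event of $x$ can only increase its regret.

(ii) It suffices to compare with vertices $S(y',e)$. The distance from $y$ to $y'$ is at most $(1/2+2\delta)n$. The set differences therefore have masses $(s,s)$ or $(s+u-t,s+v-t)$ with $s\le t+4\delta t$. Apply Lemma 1(i). □

The next lemma shows why a solver for the pure PM rarely reveals the good decisions. For any distribution $Q$ on the scenarios,

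$$Q(S(y,e))=\text{constant}-c^{\mathsf T}y+Q(\omega_e),\qquad c_i=\tfrac12\,[Q(i,-1)-Q(i,1)].\tag{9}$$

The pure PM under $Q$ thus amounts to choosing the better $e$ and maximizing $c^{\mathsf T}y$ over $Y\cup C$. The maximum over $Y$ can be found by sorting.

**Lemma 3.** *For every $c\in\Re^n$ there is $f\in[-1,1]^n$ such that, for all $y\in\{-1,1\}^n$,*

$$c^{\mathsf T}y>\max_{y'\in Y}c^{\mathsf T}y'\quad\Longrightarrow\quad f^{\mathsf T}y>\delta n.$$

*For rational $c$, the vector $f$ can be computed in polynomial time.*

*Proof.* Let $I$ index the $\delta n$ largest values of $|c_i|$. Put $B=\sum_{i\in I}|c_i|$ and $M=\min_{i\in I}|c_i|$. Consider the two sign vectors that follow the signs of $c$ on $I$ and are constant outside $I$. Both lie in $Y$, and their average objective value is $B$. Hence the maximum over $Y$ is at least $B$.

If $M=0$, no sign vector has value above $B$, and we take $f=0$. Otherwise let $f_i$ be $c_i/M$ truncated to $[-1,1]$. Then $\|c-Mf\|_1=B-M\delta n$, so $c^{\mathsf T}y>B$ implies $Mf^{\mathsf T}y>M\delta n$. □

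#### 2.3.1 Number of Pure Programs

Consider an algorithm that knows $P_0$, $H$ and the ambiguity set, but accesses $X$ only through a solver. The algorithm submits any distribution $Q$ and receives some minimizer of $Q(A(x))$ over $X$. It may be adaptive and randomized, and its other computations are free.

**Theorem 2.** *Let $1\le\gamma<\Gamma$. Suppose that such an algorithm makes at most $T$ calls on instances with $2n+3$ scenarios, where $n$ is a multiple of $1/\delta$. Suppose that, for every instance and every solver, it returns with probability at least $1/2$ a point $x\in X$ with $\operatorname{Reg}(x)\le\gamma\inf_X\operatorname{Reg}$. Then*

$$T\ge\tfrac12e^{\delta^2n/2}-3.$$

*Proof.* Take $X=X(\{y\})$ with $y$ uniform on $\{-1,1\}^n$. Fix a solver for $X(\emptyset)$, and let the solver for $X(\{y\})$ give the same answer whenever that answer remains optimal.

Fix the random bits of the algorithm and run it on $X(\emptyset)$. Its queries and its output $\hat x$ do not depend on $y$. Let $f_1,f_2,\dots$ be the vectors that Lemma 3 assigns to the queries. The run on $X(\{y\})$ is identical unless $f_j^{\mathsf T}y>\delta n$ for some $j$. By Hoeffding's inequality, this event has probability at most $Te^{-\delta^2n/2}$. By the same inequality, $\{y\}$ fails to be balanced with probability at most $2e^{-2\delta^2n}$.

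Suppose that neither event occurs. By Lemma 2 and (8), the algorithm succeeds only if $\hat x$ is a convex combination of $\mathbb 1_{S(y,0)}$ and $\mathbb 1_{S(y,1)}$. This holds for at most one $y$. Averaging over the random bits, we obtain

$$\tfrac12\le Te^{-\delta^2n/2}+2e^{-2\delta^2n}+2^{-n}\le(T+3)e^{-\delta^2n/2}.\qquad\square$$

#### 2.3.2 Extending to NP-Hardness

The same threshold holds when the algorithm is given a complete description of the instance. We replace the random vector $y$ by encodings of the satisfying assignments of a Boolean formula. The use of list decoding to turn query lower bounds into computational ones is due to Dobzinski and Vondrák (2012), who applied it to submodular optimization. In our setting it supplies an exact algorithm for every pure PM.

**Theorem 3.** *Let $1\le\gamma<\Gamma$. Each Boolean formula $\Phi$ describes an instance $X(C_\Phi)$ with polynomially many scenarios such that:*

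*(i) Given $\Phi$ and any rational distribution $Q$, the pure PM under $Q$ can be solved in polynomial time.*

*(ii) The minimum regret is at most $\underline R$ if $\Phi$ is satisfiable, and at least $\overline R>\gamma\underline R$ otherwise.*

*(iii) Given $\Phi$, finding a decision whose regret is within a factor $\gamma$ of the minimum is NP-hard.*

The proof is in Appendix A.1. By Theorem 3 of Hu et al. (2013), a minimizer of the worst-case failure probability can also be found in polynomial time on this class. The hardness is therefore caused by the regret criterion.

## 3 Thresholds for Specific Ambiguity Sets

We now evaluate (6). The divergences are normalized as in Ben-Tal et al. (2013) and Hu et al. (2013).

### 3.1 Band Ambiguity Set

**Corollary 1.** *If $b<\infty$, then $\Gamma=2$, whatever divergence constraints are present. If $b=\infty$ and $m=0$, then $\Gamma=1$.*

*Proof.* Let $b<\infty$. Clearly $h(t)\le(b-a)t$. Fix $a'\in(a,1)$, set $L_1=b$ and $L_{-1}=a'$, and choose $L_0$ so that $\mathrm E[L]=1$. As $t\to0$, we have $L_0\to1$ and every divergence tends to zero. So this LR is feasible for small $t$. It follows that $h(t)/t\to b-a$ and $h(2t)/h(t)\to2$.

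Let $b=\infty$ and $m=0$. For $u=v>0$ we have $\mathrm E[LZ]=\mathrm E[(L-a)Z]\le1-a$, with equality when $L_0=L_{-1}=a$. Thus $h$ is constant, and Proposition 1 applies. □

### 3.2 $\phi$-divergence Constrained Ambiguity Set

In this subsection $a=0$, $b=\infty$, and there is one divergence constraint $\mathrm E[\phi(L)]\le\eta$. We begin with the Variation distance, for which $r$ is explicit.

**Corollary 2.** *If $\phi(L)=|L-1|$, then $\Gamma\le4/3$, with equality for $\eta\le1$.*

*Proof.* Let $\tau=\eta/2$. The worst case moves mass up to $\tau$ into $\{Z=1\}$, taking it first from $\{Z=-1\}$. Hence, for $u>0$,

$$r(u,v)=\min\{1,\ u-v+\tau+\min(v,\tau)\},\qquad h(t)=\min\{1,\ 2\tau,\ \tau+t\}.$$

Let $F$ and $R$ be the numerator and denominator in (6). Then $F\le\min\{1,2\tau\}$ and $F\le R+t$. If $h(t)=\min\{1,2\tau\}$, then $F\le R$. Otherwise $R\ge\tau+t$, and $3F\le2(R+t)+2\tau\le4R$. For $\eta\le1$, the triple $t=u=v=\tau/2$ is admissible and has ratio $4/3$. □

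From now on $\phi$ is strictly convex. Let $\phi^*(s)=\sup_{L\ge0}\{sL-\phi(L)\}$, and let $\ell=(\phi^*)'$ on the interior of the domain of $\phi^*$. We bound $\Gamma$ by controlling the growth of $r$ in the direction $(1,1)$.

Take $(u,v)$ in the interior of $\mathcal T$ with $u\le v$ and $r(u,v)<1$. Problem (4) has an optimal solution by compactness, and $L\equiv1$ is a Slater point. Hence there are multipliers $\lambda\in\Re$ and $\alpha\ge0$ such that each $L_z$ maximizes $(\lambda+z)L-\alpha\phi(L)$. If $\alpha=0$, then $\lambda\le-1$ and $L_0=L_{-1}=0$, which would give $r(u,v)=1$. So $\alpha>0$ and the divergence constraint is tight. By strict convexity, each $(\lambda+z)/\alpha$ is interior to the domain of $\phi^*$, and $L_z=\ell((\lambda+z)/\alpha)$.

For $0\le z\le1$, put

$$D(z)=\ell\Big(\frac{\lambda+z}{\alpha}\Big)-\ell\Big(\frac{\lambda-z}{\alpha}\Big),\qquad\Delta=D(1)=L_1-L_{-1}.$$

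Since $u\le v$, we have $r(u,v)=uL_1-vL_{-1}\le u\Delta$. When $r(u,v)>0$, we may therefore define

$$\rho(u,v)=\frac1\Delta\int_0^1D(z)\,dz.$$

Let $\Psi(s)=\alpha\phi^*(s/\alpha)$. The dual objective $\mathrm E[\Psi(\lambda+Z)]+\alpha\eta-\lambda$ bounds $r$ from above throughout $\mathcal T$ and equals $r$ at $(u,v)$. Also $\Psi(\lambda+1)+\Psi(\lambda-1)-2\Psi(\lambda)=\int_0^1D(z)\,dz$. Consequently, for $0\le s\le w/2$,

$$r(u+s,v+s)\le r(u,v)+s\,\rho(u,v)\,\Delta.\tag{10}$$

**Lemma 4.** *Suppose that $p\ge1$ and $\rho\le1/p$ wherever $\rho$ is defined. For an admissible triple, put $R=\max\{h(t),r(u,v)\}$ and $F(s)=r(u+s,v+s)$. Let $\bar\rho\ge0$ satisfy $\rho(u+s,v+s)\le\bar\rho$ whenever $0\le s<t$ and $R<F(s)<1$. Then*

$$F(t)\le(1+p\bar\rho)^{1/p}R.$$

*Proof.* At a diagonal point $(s,s)$ we have $h(s)=s\Delta$. By (10), the right derivative of $h$ is at most $h(s)/(ps)$. This bound also holds if $h(s)=1$. Hence $h(s)^p/s$ is nonincreasing on $(0,1/2)$.

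Now fix $s<t$ with $R<F(s)<1$, and take the optimal LR at $(u+s,v+s)$. Let $t'=F(s)/\Delta$, so that $t'\le u+s\le v+s$. Keep this LR, but set $Z$ to zero outside one subset of $\{Z=1\}$ and one subset of $\{Z=-1\}$, each of mass $t'$. This shows that

$$h(t')\ge t'\Delta=F(s)>h(t).$$

Therefore $t'>t$, and

$$F(s)^{p-1}\Delta=\frac{F(s)^p}{t'}\le\frac{h(t')^p}{t'}\le\frac{h(t)^p}{t}\le\frac{R^p}{t}.$$

By (10), the right derivative of $F^p$ at $s$ is at most $p\bar\rho R^p/t$.

The function $F$ is concave and nondecreasing on $[0,t]$, and $(u,v)$ is interior to $\mathcal T$, so $F$ is Lipschitz. Thus $\max\{F,R\}^p$ is Lipschitz, starts at $R^p$, and has derivative at most $p\bar\rho R^p/t$ almost everywhere. Integrating over $[0,t]$ proves the lemma. □

**Theorem 4.** *Suppose that $\phi$ is strictly convex and that $\phi^*$ has a convex second derivative on the interior of its domain. Then $\Gamma\le\sqrt2$ for every $\eta>0$. If, in addition, $\phi$ is twice continuously differentiable near $1$ with $\phi''(1)>0$, then $\Gamma\to\sqrt2$ as $\eta\to0$.*

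*Proof.* The function $\alpha D'(z)=\ell'((\lambda+z)/\alpha)+\ell'((\lambda-z)/\alpha)$ is even and convex on $[-1,1]$, so it is nondecreasing on $[0,1]$. Hence $D$ is convex on $[0,1]$. Since $D(0)=0$, we get $D(z)\le z\Delta$ and $\rho\le1/2$. Lemma 4 with $p=2$ and $\bar\rho=1/2$ gives $\Gamma\le\sqrt2$.

For the limit, fix $u=v=t\in(0,1/2)$. As $\eta\to0$, all feasible vectors $(L_1,L_0,L_{-1})$ tend uniformly to $(1,1,1)$. On these vectors,

$$\mathrm E[\phi(L)]=\big(\tfrac12\phi''(1)+o(1)\big)\,\mathrm E[(L-1)^2].$$

The Cauchy-Schwarz inequality, which is tight for $L=1+\epsilon Z$, now gives $h(t)=(1+o(1))\sqrt{4\eta t/\phi''(1)}$. Hence $\Gamma\ge h(1/4)/h(1/8)\to\sqrt2$. □

For the KL divergence, Burg entropy, $\chi^2$-distance and Hellinger distance, the functions $(\phi^*)''$ are respectively

$$e^{s-1},\qquad s^{-2},\qquad\tfrac12(1-s)^{-3/2},\qquad2(1-s)^{-3}.$$

All four are convex on their domains. For the Cressie-Read divergence, $(\phi^*)''(s)=([1-(1-\theta)s]^+)^{(2-\theta)/(\theta-1)}$, which is convex when $\theta\le3/2$. For the J-divergence, $\ell'=\ell^2/(1+\ell)$ is an increasing convex function of $\ell$. This shows first that $\ell$ is convex, and then that $\ell'$ is convex. Theorem 4 therefore covers all of these divergences.

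For the KL divergence we also have $\Gamma>1$ at every radius. Indeed, feasibility at $(t,t)$ implies $tL_1\log L_1\le\eta+1/e$. So $h(t)\to0$ as $t\to0$, and $h$ is not constant.

The modified $\chi^2$-distance falls outside Theorem 4. Its worst-case LR can be truncated at zero, and the truncation raises the threshold above $\sqrt2$, however small the radius is.

**Theorem 5.** *If $\phi(L)=(L-1)^2$, then $\Gamma\le3/2$ for every $\eta>0$, with equality for $\eta\le1$.*

The proof is in Appendix A.2.

## 4 Conclusions

We have determined how far the robustness of probability minimization extends from worst-case probability to worst-case regret. Nominal solutions remain optimal on all instances exactly when $\Gamma=1$, which fails for every bounded band and every KL ball. They are always within the factor $\Gamma$. No fixed smaller factor can be guaranteed with subexponentially many pure programs or, unless P = NP, in polynomial time on every class with tractable pure programs. Among general methods, ignoring the ambiguity therefore gives the best approximation factor for regret, and it does so for all the sets (2) at once.

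## A Appendix

### A.1 Proof of Theorem 3

We use the following result of Guruswami and Sudan (1999). *Given $k\ge1$ and a set of $M$ distinct pairs in $\mathbb F_q\times\mathbb F_q$, whose first coordinates may repeat, one can list all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kM}$ of the pairs, in time polynomial in $M$ and $q$.* The code below is the standard concatenation of a Reed-Solomon code with a Hadamard code, decoded as in Sudan et al. (2001).

*Proof.* Let $\Phi$ have $k$ variables. Let $q=2^j$ be the smallest power of two exceeding $16k/\delta^4$, and put $n=q^2$. Identify $\mathbb F_q$ with $\mathbb F_2^j$ through a basis, and index the $n$ coordinates by pairs $(\zeta,\nu)\in\mathbb F_q^2$. For a polynomial $g$, define

$$y^g_{\zeta,\nu}=(-1)^{\langle g(\zeta),\nu\rangle}.$$

For $\pi\in\{0,1\}^k$, let $g_\pi(\zeta)=\zeta^k+\sum_{i=1}^k\pi_i\zeta^{i-1}$. We set $C_\Phi=\{y^{g_\pi}:\pi\text{ satisfies }\Phi\}$.

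(i) Compute $c$ from (9) and $f$ from Lemma 3. It suffices to list the elements of $C_\Phi$ with $f^{\mathsf T}y>\delta n$ and compare them with the best element of $Y$. Define

$$\hat f_\zeta(\beta)=\frac1q\sum_\nu f_{\zeta,\nu}(-1)^{\langle\beta,\nu\rangle},\qquad G=\{(\zeta,\beta):\hat f_\zeta(\beta)\ge\delta/2\}.$$

Parseval's identity gives $\sum_\beta\hat f_\zeta(\beta)^2\le1$, so $|G|\le4q/\delta^2$.

If $f^{\mathsf T}y^g>\delta n$, then $\sum_\zeta\hat f_\zeta(g(\zeta))>\delta q$. Each term is at most $1$, so the graph of $g$ contains more than $\delta q/2$ points of $G$. By the choice of $q$, we have $\delta q/2>\sqrt{k|G|}$. The Guruswami-Sudan algorithm therefore produces, in polynomial time, a list containing all such $g$ of degree at most $k$. We keep those of the form $g_\pi$ with $\pi$ satisfying $\Phi$.

(ii) For distinct polynomials $g,g'$ of degree at most $k$,

$$(y^g)^{\mathsf T}y^{g'}=q\,|\{\zeta:g(\zeta)=g'(\zeta)\}|\in[0,kq].$$

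The zero polynomial gives the vector $\mathbf 1$. Hence each element of $C_\Phi$ is within distance $n/2$ of $\mathbf 1$ and of all other elements. It is within distance $(n+kq)/2\le(1/2+\delta)n$ of $-\mathbf 1$. So $C_\Phi$ is balanced. It is nonempty exactly when $\Phi$ is satisfiable, and Lemma 2 gives the claim.

(iii) Let $x$ be a $\gamma$-approximate solution. If $\Phi$ is unsatisfiable, then $A(x)$ contains some $S(y,e)$ with $y\in Y$. If $\Phi$ is satisfiable, it contains no such set, by Lemma 2 and (8). We can distinguish these cases in polynomial time. Let $Q$ be uniform on the complement of $A(x)$, which contains $\omega_2$, and check whether the pure PM on $X(\emptyset)$ has value zero. This decides satisfiability. □

### A.2 Proof of Theorem 5

*Proof.* Let $K=1+\eta$, so that the divergence constraint is $\mathrm E[L^2]\le K$. For any $\sigma>0$ and any feasible $L$, the Cauchy-Schwarz inequality gives

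$$1+\sigma\mathrm E[LZ]\le\mathrm E[L(1+\sigma Z)^+]\le\sqrt K\,\big\|(1+\sigma Z)^+\big\|_2.\tag{11}$$

Equality holds throughout if $L$ is proportional to $(1+\sigma Z)^+$ and $\mathrm E[L^2]=K$.

Here $\ell(s)=(1+s/2)^+$. At an interior point with $u\le v$ and $r(u,v)<1$, we must have $L_0>0$. Hence $\ell((\lambda+z)/\alpha)=L_0(1+\sigma z)^+$, where $\sigma=1/(2\alpha L_0)$. Since the divergence constraint is tight, this parameter $\sigma$ solves

$$V(\sigma):=\frac{\mathrm E\big[((1+\sigma Z)^+)^2\big]}{\big(\mathrm E[(1+\sigma Z)^+]\big)^2}=K.$$

The function $V$ is strictly increasing. For $\sigma\le1$ it equals $1+\sigma^2\operatorname{Var}(Z)/(1-\sigma(v-u))^2$. For $\sigma\ge1$ it equals $(u(1+\sigma)^2+w)/(u(1+\sigma)+w)^2$, whose derivative has the sign of $uw\sigma$.

Integrating $D(z)=L_0(\sigma z+\min\{\sigma z,1\})$ gives

$$\rho=\frac12+\frac{(\sigma-1)^+}{2\sigma(\sigma+1)}.$$

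Thus $\rho\le3/5$ always, because $\sigma^2-4\sigma+5>0$. Also $\rho\le17/30$ when $\sigma\le3/2$.

Fix an admissible triple. If $r(u,v)=1$, its ratio is $1$. Otherwise let $\sigma$ be the parameter at $(u,v)$.

*Case 1: $\sigma\ge3/2$.* Equality in (11) gives

$$1+\sigma r(u,v)=\sqrt{K\,[u(1+\sigma)^2+w]}.$$

Put $\sigma'=2\sigma/3\ge1$. Since $t\le u$,

$$\begin{aligned}(u+t)(1+\sigma')^2+w-2t&\le u\,[2(1+\sigma')^2-2]+w\\&=u\,[(1+\sigma)^2-(1-\sigma/3)^2]+w\\&\le u(1+\sigma)^2+w.\end{aligned}$$

Applying (11) at $(u+t,v+t)$ with $\sigma'$ yields $\sigma'r(u+t,v+t)\le\sigma r(u,v)$. The ratio is therefore at most $3/2$.

*Case 2: $\sigma<3/2$.* Let $V_s$ denote the function $V$ at $(u+s,v+s)$, and write $u_s=u+s$ and $w_s=w-2s$. Then

$$V_s(3/2)=\frac{25u_s+4w_s}{(5u_s+2w_s)^2},\qquad\frac{d}{ds}\log V_s(3/2)=\frac{17}{25u_s+4w_s}-\frac{2}{5u_s+2w_s}.$$

The derivative is positive, because $25u_s+4w_s\le5(5u_s+2w_s)$. Hence $V_s(3/2)\ge V_0(3/2)>K$. The parameter therefore stays below $3/2$ for all $s<t$ with $r(u+s,v+s)<1$. Lemma 4 with $p=5/3$ and $\bar\rho=17/30$ bounds the ratio by $(35/18)^{3/5}$. This is less than $3/2$, since $(35/18)^3<7.36<(3/2)^5$.

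It remains to show equality for $\eta\le1$. By continuity, there is $t\in(0,1/4]$ with $(1+14t)/(1+2t)^2=K$. At $(t,t)$, the LR

$$(L_1,L_0,L_{-1})=(4,1,0)/(1+2t)$$

has mean $1$ and second moment $K$. It attains equality in (11) with $\sigma=3$, so $h(t)=4t/(1+2t)$. At $(2t,2t)$, the LR $(3,1,0)/(1+2t)$ also has mean $1$ and second moment $K$. Thus $h(2t)\ge6t/(1+2t)$, and $\Gamma\ge3/2$. □
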